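# Representation and Undecidability Theorems for Randomized Actual Powers over General Concurrent Game Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** An actual power of a coalition is the exact set of states that one of its joint actions leaves possible. Chen, Ju and Ågotnes showed that, for two agents, a few conditions on neighborhood frames characterize actual powers in each of the eight classes of general concurrent game frames given by seriality, independence and determinism. We ask what becomes of this theorem when agents may randomize over available actions, a power still recording only which outcomes are possible. Fix finitely many agents, at least two, each with unrestricted private randomness, and give each group a shared random source of fixed finite or unbounded capacity. If the source common to all agents is unbounded, we prove a representation theorem for all eight classes. If its capacity is finite, then for the two classes that assume both independence and determinism it is undecidable whether a finite neighborhood frame is induced by a game frame. This holds already for two agents who mix independently. In all remaining cases the problem is decidable, and finitely many actions suffice. The same decidability dichotomy holds for Socially Friendly Coalition Logic under the randomized semantics.

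## 1 Introduction

In a *concurrent game frame*, agents act simultaneously and their actions constrain the next state. Logics of strategic reasoning often retain only the resulting powers of coalitions. An *alpha power* is a set of states within which a coalition can keep the outcome. An *actual power* is the exact set of outcomes that one joint action of the coalition leaves possible. Actual powers underlie Socially Friendly Coalition Logic (SFCL) [11], which speaks both of what a coalition guarantees and of what it leaves open.

A representation theorem identifies the neighborhood frames that arise from game frames. For alpha powers, this was done by Pauly [16] and by Goranko, Jamroga and Turrini [12]. For actual powers of individual agents, it was done by van Benthem, Bezhanishvili and Enqvist [3] for two agents, and by Ciardelli [8] for any finite number.

Chen, Ju and Ågotnes [5] include the empty and grand coalitions. For two agents, they cover all eight classes of *general* concurrent game frames of Li and Ju [15], in which seriality (S), independence (I) and determinism (D) are optional. Their conditions are insufficient for three agents [6]. A sequel [7] treats any finite number of agents without independence, and asks for an intrinsic condition under independence.

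These results concern pure actions, whereas players of simultaneous games usually randomize. Randomization creates no alpha power, since whatever a lottery guarantees is guaranteed by each action in its support. It does create actual powers. For an individual agent it closes the powers under unions, as the relational strategies of [3] do. For a coalition, the effect depends on how far its members can correlate their choices, in the sense of Aumann [1]. So we ask: *which neighborhood frames describe the actual powers of coalitions that may randomize?*

We assume finitely many agents, at least two. Each agent has unrestricted private randomness, and each group shares a source whose number of values is either bounded by a fixed integer or unbounded. A lottery may use only available joint actions, and only its possible outcomes are recorded. The answer turns on the *common source*, the one shared by all agents.

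| Class | Unbounded common source | Bounded common source |
|---|---|---|
| $\epsilon$, S, D, SD, I, SI | explicit conditions | decidable for finite frames |
| ID, SID | explicit conditions | undecidable for finite frames |

Ordinary mixed strategies fall in the right column. Hence, for standard (SID) frames with two mixing agents, no finite list of conditions that can be checked on finite frames gives a representation theorem. The cause is the grand coalition: with two agents, the powers of the other coalitions are the same in both columns. The left column holds for arbitrary state sets. Its proof also answers the question of [7] about pure actions for those frames in which the neighborhoods of proper coalitions are closed under unions.

Related undecidability results have other causes. That for group STIT logic [14] needs three agents, and that for randomized Nash equilibria [19] uses exact probabilities in games of infinite duration. Here two agents, one round and the supports of lotteries suffice. Our model of shared sources is taken from the study of causal networks [10], whose supports are investigated in [9, 18]. There the question is whether one given support can be produced. In our problem the game is unknown, and the whole family of its outcome supports is prescribed.

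Section 2 fixes the framework. Section 3 proves the representation theorems, and Section 4 the dichotomy. Section 5 transfers the dichotomy to SFCL, and Section 6 concludes.

## 2 Preliminaries

We first recall general concurrent game frames, one state at a time. We then define randomized actual powers and their representation by neighborhood frames.

### 2.1 General concurrent game frames and eight classes

Fix a finite set $\mathtt{AG}$ of $n\ge 2$ agents. Its subsets are **coalitions**.

**Definition 2.1 (Local games).** A **local game** over a nonempty set $W$ consists of nonempty action sets $A_i$, for $i\in\mathtt{AG}$, and a function $\mathsf{out}:\prod_i A_i\to\mathcal P(W)$. A **joint action** of $C$ is an element of $\mathtt{JA}_C=\prod_{i\in C}A_i$, and a **profile** is a joint action of $\mathtt{AG}$. Put
$$\mathsf{out}_C(\sigma_C)=\bigcup\{\mathsf{out}(\sigma)\mid \sigma|_C=\sigma_C\},\qquad \mathtt{av}_C=\{\sigma_C\mid \mathsf{out}_C(\sigma_C)\ne\emptyset\}.$$
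The members of $\mathtt{av}_C$ are **available**. The game is:

- **serial** if some profile is available;
- **independent** if $\sigma_C\cup\sigma_D$ is available whenever $\sigma_C,\sigma_D$ are available and $C\cap D=\emptyset$;
- **deterministic** if every available profile has exactly one outcome;
- **finite** if every $A_i$ is finite.

Let $\mathrm{ES}=\{\epsilon,\mathtt S,\mathtt I,\mathtt D,\mathtt{SI},\mathtt{SD},\mathtt{ID},\mathtt{SID}\}$. For $\mathtt X\in\mathrm{ES}$, a **local $\mathtt X$-game** is a local game with the properties listed in $\mathtt X$. For $S\subseteq\mathtt{JA}_C$, we write $\mathsf{out}_C[S]=\bigcup_{\sigma_C\in S}\mathsf{out}_C(\sigma_C)$.

**Definition 2.2 (General concurrent game frames).** A **general concurrent game $\mathtt X$-frame**, or **game $\mathtt X$-frame**, consists of nonempty sets $\mathtt{ST}$ of states and $\mathtt{AC}$ of actions and, for each state, a local $\mathtt X$-game over $\mathtt{ST}$ in which every $A_i$ is $\mathtt{AC}$.

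This is equivalent to the definition in [5], whose GCI- and ODA-conditions are the two displayed equations.

Unavailable actions can be added to a local game without changing anything else. So any assignment of local $\mathtt X$-games to states gives a game $\mathtt X$-frame, by taking the union of all action sets. In a serial independent game, $\mathtt{av}_C=\prod_{i\in C}\mathtt{av}_i$, so after deleting the unavailable actions we may assume that every profile is available.

### 2.2 Randomized actual powers

In a local game, the **actual powers** of $C$ are the sets $\mathsf{out}_C(\sigma_C)$ with $\sigma_C\in\mathtt{av}_C$.

**Definition 2.3 (Schemes, lotteries and $\kappa$-powers).** A **source** is a nonempty set $E\subseteq\mathtt{AG}$, whose members are said to **see** it. A **scheme** $\kappa$ assigns to each source a capacity $\kappa(E)\in\{1,2,\dots,\infty\}$, with $\kappa(\{i\})=\infty$ for every agent $i$.

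A **$\kappa$-lottery** of $C$ consists of:

- a nonempty set $\Lambda_E$ for each source $E$, with $|\Lambda_E|\le\kappa(E)$ when $\kappa(E)$ is finite;
- a map $g:\prod_E\Lambda_E\to\mathtt{JA}_C$ such that, for each $i\in C$, the action $g_i(\lambda)$ depends only on the values $\lambda_E$ with $i\in E$.

The **support** of the lottery is the range of $g$. The lottery is **available** if its support is included in $\mathtt{av}_C$. A **$\kappa$-power** of $C$ is a set $\mathsf{out}_C[S]$, where $S$ is the support of an available $\kappa$-lottery of $C$.

*The sources are sampled independently, and each agent acts on the values she sees. Capacity $1$ means that the source is absent.*

If $W$ is countable, countable sets $\Lambda_E$ suffice, and they can carry distributions of full support. For uncountable $W$, an unbounded source should be read as a nondeterministic choice.

**Example 2.4.** Two couriers $a$ and $b$ each take route $0$ or route $1$, and the next state is the pair of routes. The actual powers of $\{a,b\}$ are the four singletons. If $\kappa(\{a,b\})=1$, its $\kappa$-powers are the nine nonempty product sets. In particular $\{01,10\}$ is not one of them: the couriers cannot be sure to avoid each other while keeping both assignments possible. If $\kappa(\{a,b\})=2$, all fifteen nonempty sets are $\kappa$-powers.

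**Fact 2.5.** *In every local game over $W$:*

1. *Every actual power is a $\kappa$-power, and every $\kappa$-power is the union of a nonempty family of actual powers.*
2. *If $\kappa(E)=\infty$ for some source $E\supseteq C$, the $\kappa$-powers of $C$ are exactly the sets $\mathsf{out}_C[S]$ with $\emptyset\ne S\subseteq\mathtt{av}_C$.*
3. *If $|W|=m$ is finite, every $\kappa$-power is obtained from a lottery with $|\Lambda_E|=\min(\kappa(E),m)$ for all $E$.*

*Proof.* The first item follows from the definition, using constant lotteries. For the second, let the source $E$ range over $S$. For the third, choose for each state $w$ of the power a tuple $\lambda^w$ with $w\in\mathsf{out}_C(g(\lambda^w))$. Restrict each $\Lambda_E$ to the values $\lambda^w_E$. The lottery stays available and yields the same power. Finally, duplicate values to reach the stated sizes. ∎

### 2.3 Representation by actual neighborhood frames

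**Definition 2.6 (Representation).** A **local structure** over $W$ is a family $N=(N_C)_{C\subseteq\mathtt{AG}}$ with $N_C\subseteq\mathcal P(W)$. It **AC-represents** a local game if each $N_C$ is the set of actual powers of $C$. It **$\kappa$-represents** the game if each $N_C$ is the set of $\kappa$-powers of $C$.

An **actual neighborhood frame** assigns a local structure over $\mathtt{ST}$ to each state in a nonempty set $\mathtt{ST}$. It represents a game frame on $\mathtt{ST}$, in either sense, if it does so at every state.

A neighborhood frame has a property of local structures if it has that property at every state. All proofs can therefore be carried out locally. Following [5], we call the necessity of a list of conditions **havingness**, and its sufficiency **enoughness**.

## 3 Representing powers with an unbounded common source

This section defines eight classes of neighborhood frames and proves havingness and enoughness for them when $\kappa(\mathtt{AG})=\infty$. Enoughness is derived from a theorem about pure actions.

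### 3.1 Eight classes of correlation-representative frames

**Definition 3.1 (AC-representative structures [5]).** A local structure $N$ is **AC-representative** if, for all $C\subseteq D\subseteq\mathtt{AG}$:

1. **Triviality of the empty coalition:** $|N_\emptyset|\le 1$.
2. **Liveness:** $\emptyset\notin N_C$.
3. **Inclusion:** every member of $N_D$ is included in a member of $N_C$.
4. **Decomposition:** every member of $N_C$ is a union of members of $N_D$.

Write $U=\bigcup N_\emptyset$. By inclusion and decomposition, $\bigcup N_C=U$ for every $C$. If $N_\emptyset=\emptyset$, then every $N_C$ is empty.

**Definition 3.2 (Strong AC-independence).** Let $N$ be AC-representative. A **pledge** is a pair $(C,X)$ with $C\ne\emptyset$ and $X\in N_C$. A set $F$ of pledges is **disjoint** if distinct members have disjoint coalitions. We write $C_F$ for the union of these coalitions.

The **joint range** $R(F)$ of a disjoint set is defined recursively. Put $R(\emptyset)=U$ and $R(\{(C,X)\})=X$. For $|F|\ge2$, put
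$$R(F)=\bigcup\{Z\in N_{C_F}\mid Z\subseteq R(F\setminus\{\pi\})\text{ for all }\pi\in F\}.$$
We call $N$ **strongly AC-independent** if $R(F)\ne\emptyset$ for every disjoint $F$ with $|F|\ge2$.

*When several coalitions exercise their powers together, the result must be a power of their union. It must also fit within the result for each subgroup of these coalitions.*

The instances with $|F|=2$ amount to the AC-independence of [5]. Since $|F|\le n$, strong AC-independence is a finite list of first-order conditions on states and neighborhoods.

A family of sets is **union-closed** if it contains the union of each of its nonempty subfamilies.

**Definition 3.3 (Correlation-representative structures).** A local structure $N$ is **correlation-representative for $\mathtt X$** if it is AC-representative, every $N_C$ is union-closed, and:

- if $\mathtt S\in\mathtt X$, then $N_\emptyset\ne\emptyset$;
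- if $\mathtt I\in\mathtt X$, then $N$ is strongly AC-independent;
- if $\mathtt D\in\mathtt X$, then $\{w\}\in N_{\mathtt{AG}}$ for every $w\in U$.

The next fact contains the two properties of joint ranges needed in the construction.

**Fact 3.4.** *Let $N$ be AC-representative and let $F$ be a disjoint set of pledges.*

1. *If $F'\subseteq F$, then $R(F)\subseteq R(F')$.*
2. *If $C_F\subseteq D$, then $R(F)$ is a union of members of $N_D$.*

*Proof.* Removing one pledge does not shrink the joint range. For $|F|\ge2$ this holds by definition, and for $|F|=1$ by inclusion. This gives the first item. Each $R(F)$ is a union of members of $N_{C_F}$, so decomposition gives the second. ∎

### 3.2 Representation theorems

**Theorem 3.5 (Correlated havingness theorem).** *Let $\kappa(\mathtt{AG})=\infty$ and $\mathtt X\in\mathrm{ES}$. Every actual neighborhood frame that $\kappa$-represents a game $\mathtt X$-frame is correlation-representative for $\mathtt X$.*

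*Proof.* Fix a state. By Fact 2.5, $N_C=\{\mathsf{out}_C[S]\mid\emptyset\ne S\subseteq\mathtt{av}_C\}$.

**The general conditions.** Union closure, triviality of the empty coalition and liveness follow at once. Let $C\subseteq D$. Restricting the members of a nonempty $S\subseteq\mathtt{av}_D$ to $C$ gives a power of $C$ that includes $\mathsf{out}_D[S]$. This proves inclusion. For nonempty $S\subseteq\mathtt{av}_C$, let $S'$ consist of all available extensions of its members to $D$. Then $\mathsf{out}_D[S']=\mathsf{out}_C[S]$, which proves decomposition.

**Seriality and determinism.** An available profile makes the empty joint action available. In a deterministic game, each $w\in U$ is the only outcome of some profile.

**Independence.** Let $F$ be a nonempty disjoint set of pledges. For each $\pi=(C,X)\in F$, choose a nonempty $S_\pi\subseteq\mathtt{av}_C$ with $\mathsf{out}_C[S_\pi]=X$. For nonempty $F'\subseteq F$, put
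$$Z(F')=\mathsf{out}_{C_{F'}}\Big[\prod_{\pi\in F'}S_\pi\Big].$$
By independence, every joint action in this product is available. So $Z(F')$ is a nonempty member of $N_{C_{F'}}$.

We show $Z(F')\subseteq R(F')$ by induction on $|F'|$. For one pledge the two sets are equal. Otherwise, for every $\pi\in F'$,
$$Z(F')\subseteq Z(F'\setminus\{\pi\})\subseteq R(F'\setminus\{\pi\}),$$
so $Z(F')$ is one of the sets whose union is $R(F')$. In particular, $R(F)\ne\emptyset$. ∎

**Theorem 3.6 (Actual representation theorem for union-closed frames).** *Let $\mathtt X\in\mathrm{ES}$, and consider an actual neighborhood frame in which $N_C$ is union-closed at every state for every $C\ne\mathtt{AG}$. It AC-represents a game $\mathtt X$-frame if and only if, at every state, it is AC-representative and:*

- *if $\mathtt S\in\mathtt X$, then $N_\emptyset\ne\emptyset$;*
- *if $\mathtt I\in\mathtt X$, then it is strongly AC-independent;*
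- *if $\mathtt D\in\mathtt X$, then every member of $N_{\mathtt{AG}}$ is a singleton.*

*In that case, finitely many actions suffice if there are finitely many states.*

*Proof.* Necessity of all conditions but strong AC-independence is the havingness theorem of [5], which holds for any finite number of agents. For strong AC-independence, repeat the last part of the preceding proof with each $S_\pi$ a singleton. We now prove sufficiency at a fixed state.

**The trivial case.** If $N_\emptyset=\emptyset$, give each agent one action and give the only profile no outcome. Assume from now on that $N_\emptyset=\{U\}$.

**Construction of a local game.** We use two familiar devices: coalitions form by unanimous announcement [16], and a sum in a group selects the outcome [16, 8].

Let $\Gamma$ be the abelian group of finite subsets of $N_{\mathtt{AG}}$ under symmetric difference. For each nonempty $\Delta\subseteq N_{\mathtt{AG}}$, fix a surjection $h_\Delta:\Gamma\to\Delta$. An action of $i$ is a pair $(m_i,\gamma_i)$, where $\gamma_i\in\Gamma$ and $m_i$ is either "pass" or a pledge whose coalition contains $i$.

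For a joint action $\sigma_D$, let $F(\sigma_D)$ be the set of pledges $(C,X)$ such that $C\subseteq D$ and $m_i=(C,X)$ for all $i\in C$. This set is disjoint. For a profile $\sigma$, let $\Delta(\sigma)=\{Z\in N_{\mathtt{AG}}\mid Z\subseteq R(F(\sigma))\}$, and put
$$\mathsf{out}(\sigma)=\begin{cases}h_{\Delta(\sigma)}\big(\sum_i\gamma_i\big)&\text{if }\Delta(\sigma)\ne\emptyset,\\ \emptyset&\text{otherwise.}\end{cases}$$
The game is finite if the state set is.

**The outcomes of proper coalitions.** We claim that, for $D\ne\mathtt{AG}$,
$$\mathsf{out}_D(\sigma_D)=R(F(\sigma_D)).\tag{1}$$
If $\sigma$ extends $\sigma_D$, then $F(\sigma)\supseteq F(\sigma_D)$. So $\mathsf{out}(\sigma)\subseteq R(F(\sigma_D))$ by Fact 3.4(1).

Conversely, let every agent outside $D$ pass, so that $F(\sigma)=F(\sigma_D)$. As one of these agents varies her group element, $\mathsf{out}(\sigma)$ runs through all members of $N_{\mathtt{AG}}$ included in $R(F(\sigma_D))$. By Fact 3.4(2), these cover $R(F(\sigma_D))$.

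**The game is AC-represented by $N$.** Let $D\ne\mathtt{AG}$. By (1), Fact 3.4(2) and union closure, every nonempty $\mathsf{out}_D(\sigma_D)$ belongs to $N_D$. Conversely, if $D\neq\emptyset$, each $X\in N_D$ is obtained when all members of $D$ announce $(D,X)$. If $D=\emptyset$, equation (1) gives $U$.

Every nonempty $\mathsf{out}(\sigma)$ belongs to $N_{\mathtt{AG}}$. When all agents pass, $\Delta(\sigma)=N_{\mathtt{AG}}$, so every member of $N_{\mathtt{AG}}$ occurs.

**The game has the properties in $\mathtt X$.** It is serial because $U\ne\emptyset$. If $\mathtt I\in\mathtt X$, every joint range is nonempty, so every $\Delta(\sigma)$ is nonempty by Fact 3.4(2). All profiles are then available, and the game is independent. If $\mathtt D\in\mathtt X$, every nonempty outcome set is a member of $N_{\mathtt{AG}}$ and hence a singleton. ∎

**Theorem 3.7 (Correlated enoughness theorem).** *Let $\kappa(\mathtt{AG})=\infty$ and $\mathtt X\in\mathrm{ES}$. Every actual neighborhood frame that is correlation-representative for $\mathtt X$ $\kappa$-represents a game $\mathtt X$-frame. Finitely many actions suffice if there are finitely many states.*

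*Proof.* Fix a state with local structure $N$. If $\mathtt D\notin\mathtt X$, let $N'=N$. Otherwise, obtain $N'$ by replacing $N_{\mathtt{AG}}$ with $\{\{w\}\mid w\in U\}$.

This replacement preserves AC-representativeness, because $\bigcup N_C=U$ for every $C$. It also preserves $R(F)$ for $|F|\ge2$. Indeed, the grand coalition's neighborhood matters only when $C_F=\mathtt{AG}$, and then $R(F)=\bigcap_{\pi\in F}R(F\setminus\{\pi\})$ in both structures.

By Theorem 3.6, $N'$ AC-represents a local $\mathtt X$-game. By Fact 2.5(2), the $\kappa$-powers of $C$ in this game are the unions of nonempty subfamilies of $N'_C$. These are exactly the members of $N_C$. ∎

**Remark.** With three agents, strong AC-independence cannot be weakened to its instances with $|F|=2$. Let $\mathtt{AG}=\{a,b,c\}$, $P=\{p_a,p_b,p_c\}$, $U=P\cup\{u_a,u_b,u_c\}$ and $X_i=P\cup\{u_i\}$. Put $N_\emptyset=\{U\}$ and $N_{\{i\}}=\{X_i,U\}$. For $\{i,j,l\}=\mathtt{AG}$, let $N_{\{i,j\}}$ be the union closure of $\{X_i,X_j,\{p_l\},U\}$. Let $N_{\mathtt{AG}}$ contain all nonempty subsets of $U$.

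This structure is correlation-representative for $\mathtt{SD}$, and any two disjoint pledges have a nonempty joint range. But the pairs among the three pledges $(\{i\},X_i)$ have joint ranges $\{p_a\}$, $\{p_b\}$ and $\{p_c\}$. So the joint range of all three is empty.

## 4 Deciding representability

We now allow every scheme. We state the dichotomy, prove its decidable half, and then reduce tiling to the remaining cases.

Let $\mathrm{Rep}(\kappa,\mathtt X)$ be the set of finite actual neighborhood frames that $\kappa$-represent some game $\mathtt X$-frame. Define $\mathrm{FinRep}(\kappa,\mathtt X)$ likewise, requiring finitely many actions. We abbreviate "recursively enumerable" to "r.e.".

**Theorem 4.1 (Dichotomy theorem).** *Fix a finite set of at least two agents, a scheme $\kappa$ and $\mathtt X\in\mathrm{ES}$.*

1. *If $\mathtt X\notin\{\mathtt{ID},\mathtt{SID}\}$ or $\kappa(\mathtt{AG})=\infty$, then $\mathrm{Rep}(\kappa,\mathtt X)=\mathrm{FinRep}(\kappa,\mathtt X)$, and this set is decidable.*
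2. *If $\mathtt X\in\{\mathtt{ID},\mathtt{SID}\}$ and $\kappa(\mathtt{AG})<\infty$, then $\mathrm{Rep}(\kappa,\mathtt X)$ is co-r.e. and undecidable, $\mathrm{FinRep}(\kappa,\mathtt X)$ is r.e. and undecidable, and the two sets differ.*

### 4.1 The decidable cases

*Proof of Theorem 4.1(1).* The case $\kappa(\mathtt{AG})=\infty$ follows from Theorems 3.5 and 3.7. For the other cases, let $N$ be a local structure over a set $W$ of size $m$. By Fact 2.5(3), the $\kappa$-powers of a finite local game over $W$ are computable.

**The classes without independence.** The guarded negation fragment of first-order logic is built from atoms using $\wedge$, $\vee$, $\exists$ and formulas $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains all free variables of $\varphi$. Negations of sentences are expressible in it. Its satisfiability problem is decidable, and each of its satisfiable sentences has a finite model [2].

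View a local game as a relational structure on its set of actions, with an $n$-ary relation $Q_w=\{\sigma\mid w\in\mathsf{out}(\sigma)\}$ for each $w\in W$. Let $\bar x$ stand for a joint action of $C$, and let $\bar y,\bar z$ stand for joint actions of its complement. For nonempty $Y\subseteq W$, fix $w_0\in Y$. Then $\mathsf{out}_C(\bar x)=Y$ is expressed by
$$\psi_{C,Y}(\bar x)=\bigwedge_{w\in Y}\exists\bar y\,Q_w(\bar x,\bar y)\ \wedge\ \exists\bar y\Big(Q_{w_0}(\bar x,\bar y)\wedge\neg\bigvee_{w\notin Y}\exists\bar z\,Q_w(\bar x,\bar z)\Big).$$

Fix sets $\Lambda_E$ of the sizes in Fact 2.5(3). Take one variable for each $i\in C$ and each tuple of values of the sources that $i$ sees. Each $\lambda\in\prod_E\Lambda_E$ then determines a tuple $\bar x^\lambda$ of variables. Let $\theta_{C,X}$ be the existential closure of
$$\bigvee_{(Y_\lambda)}\ \bigwedge_\lambda\psi_{C,Y_\lambda}(\bar x^\lambda),$$
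where $(Y_\lambda)$ ranges over the families of nonempty sets with union $X$. This sentence holds exactly when $X$ is a $\kappa$-power of $C$.

Let $\Phi_N$ be the conjunction of all $\theta_{C,X}$ with $X\in N_C$ and all $\neg\theta_{C,X}$ with $X\notin N_C$. Its models are the local games that $N$ $\kappa$-represents. Seriality is expressed by $\bigvee_w\exists\bar x\,Q_w(\bar x)$, and determinism by $\bigwedge_{w\ne w'}\neg\exists\bar x\,(Q_w(\bar x)\wedge Q_{w'}(\bar x))$. All these sentences lie in the fragment, which settles $\epsilon$, $\mathtt S$, $\mathtt D$ and $\mathtt{SD}$.

**The classes I and SI.** It suffices to bound the number of actions computably. Suppose that $N$ $\kappa$-represents an independent game $G$. If no profile is available, one action per agent is enough. Otherwise, assume that all profiles are available.

For each $C$ and each $X\in N_C$, choose a lottery for $X$ as in Fact 2.5(3). These lotteries use at most $2^{n+m}m^{2^n}$ actions of each agent. Define a game $G'$ in which the actions of $i$ are the whole set $A_i$ and the singletons of the actions she uses in these lotteries. Put
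$$\mathsf{out}'\big((S_i)_i\big)=\mathsf{out}_{\mathtt{AG}}\Big[\prod_iS_i\Big].$$
Every profile of $G'$ is available. Since each agent $j\notin C$ may play $A_j$,
$$\mathsf{out}'_C\big((S_i)_{i\in C}\big)=\mathsf{out}_C\Big[\prod_{i\in C}S_i\Big].\tag{2}$$
By (2), the chosen lotteries yield the same powers in $G'$.

Conversely, take a $\kappa$-lottery in $G'$. Replace each private set $\Lambda_{\{i\}}$ with $\Lambda_{\{i\}}\times A_i$. Let $i$ play $x$ where the lottery prescribes $\{x\}$, and play the new private coordinate where it prescribes $A_i$. By (2), this $\kappa$-lottery in $G$ yields the same power. So $N$ $\kappa$-represents $G'$. ∎

### 4.2 The undecidable cases

A **domino system** $(T,H,V)$ consists of a finite set $T$ and relations $H,V\subseteq T^2$. A **tiling** is a map $\tau:\mathbb Z^2\to T$ such that, for all $p,q$,
$$(\tau(p,q),\tau(p+1,q))\in H\quad\text{and}\quad(\tau(p,q),\tau(p,q+1))\in V.$$
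It is **periodic** if it has some period $d\ge1$ in both coordinates. By compactness, a tiling exists whenever there is one of $\mathbb N^2$. The existence of a tiling is undecidable, and some systems have a tiling but no periodic one [4]. The existence of a periodic tiling is also undecidable [13].

*Proof of Theorem 4.1(2).*

**Analysis of the task.** Independence is a first-order property of the relations $Q_w$. So the sentences $\Phi_N$ reduce $\mathrm{Rep}$ to first-order satisfiability, which is co-r.e. Enumerating finite games shows that $\mathrm{FinRep}$ is r.e.

Given a domino system, we shall compute a finite set $W$ and a finite list of *admissible* local structures over $W$ with two properties.

- **(a)** If there is a (periodic) tiling, some admissible structure $\kappa$-represents a (finite) local $\mathtt{SID}$-game.
- **(b)** If some admissible structure $\kappa$-represents a (finite) local $\mathtt{ID}$-game, there is a (periodic) tiling.

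Placing an admissible structure at every state of $W$ gives a finite neighborhood frame. A decision procedure for $\mathrm{Rep}$, applied to each of these frames, would decide whether a tiling exists. One for $\mathrm{FinRep}$ would decide whether a periodic tiling exists. A system with a tiling but no periodic tiling gives a frame in $\mathrm{Rep}\setminus\mathrm{FinRep}$. So (a) and (b) prove the theorem.

**Step 1: choosing a coalition.** Let $B$ be an inclusion-minimal coalition such that every source $E\supseteq B$ has finite capacity. It exists because $\kappa(\mathtt{AG})<\infty$, and $|B|\ge2$ because private sources are unbounded. Call the sources $E\supseteq B$ **global**, and let $k$ be the product of their capacities.

By minimality, for each $i\in B$ there is an unbounded source $E_i\supseteq B\setminus\{i\}$. It is not global, so $i\notin E_i$.

Fix distinct $a,b\in B$. Call the other members of $B$ **observers**, and let $O=\mathtt{AG}\setminus B$.

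*For two agents who mix independently, $k=1$, $O=\emptyset$, and there are no observers. The proof is easiest to follow with this case in mind.*

**Step 2: defining the admissible structures.** The set of **labels** is the disjoint union
$$L=\mathbb Z_4\sqcup\mathbb Z_4^2\sqcup\{*_1,\dots,*_{k-1}\}.$$
For $r,t\in\mathbb Z_4$, let $\ell^{r,t}\in L^B$ assign $r$ to $a$, $t$ to $b$, and $(r,t)$ to every observer.

The states in $W$ are the pairs $(\ell,v)$ of a **label vector** $\ell\in L^B$ and a **value** $v\in T\sqcup\{\mathsf{link},\mathsf{blank}\}$, where $v=\mathsf{blank}$ unless $\ell$ has the form $\ell^{r,t}$. We call $\ell(i)$ the **$i$-label** of the state, and write $\langle r,t,v\rangle$ for $(\ell^{r,t},v)$. Let $z_j$ be the unique state all of whose labels are $*_j$, and put $\Pi=\{z_1,\dots,z_{k-1}\}$.

Two states are **adjacent** if they have the same $i$-label for some $i\in B$. Connectedness and components of a subset of $W$ refer to the graph induced on that subset.

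A **bad square** is a set of one of the following forms, where $r,t\in\{0,2\}$ and $u,v$ are values:
$$\{\langle r,r+1,\mathsf{link}\rangle,\ \langle r+2,r+1,\mathsf{link}\rangle,\ \langle r,t,u\rangle,\ \langle r+2,t,v\rangle\}\quad\text{with }(u,v)\notin H,$$
$$\{\langle t+1,t,\mathsf{link}\rangle,\ \langle t+1,t+2,\mathsf{link}\rangle,\ \langle r,t,u\rangle,\ \langle r,t+2,v\rangle\}\quad\text{with }(u,v)\notin V.$$
A bad square has two $a$-labels, two $b$-labels, and exactly one state for each combination of them. In particular, it is connected.

A local structure $N$ over $W$ is **admissible** if $N_\emptyset\ne\emptyset$ and the following hold.

- **(A1)** If $i\in B$ and $X\in N_{O\cup\{i\}}$ contains a state with $i$-label $l$, then every label vector $\ell$ with $\ell(i)=l$ occurs in $X$.
- **(A2)** If $X\in N_{O\cup\{a\}}$ contains a state with $a$-label $r\in\mathbb Z_4$, then $\langle r,r+1,\mathsf{link}\rangle\in X$. If $X\in N_{O\cup\{b\}}$ contains a state with $b$-label $t\in\mathbb Z_4$, then $\langle t+1,t,\mathsf{link}\rangle\in X$.
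- **(A3)** Every member of $N_{\mathtt{AG}}$ has at most $k$ components.
- **(A4)** $P\cup\Pi\notin N_{\mathtt{AG}}$ for every bad square $P$.

*Actions of $a$ and $b$ with even labels will be the coordinates of the grid. Actions with odd labels will link consecutive coordinates of the other agent. The states in $\Pi$ use up the global randomness. The observers must announce the labels of both $a$ and $b$, which limits the sources on which these labels can depend.*

**Step 3: from a tiling to a game.** Let $\tau$ be a tiling. Put $M=\mathbb Z$, or $M=\mathbb Z_{4d}$ if $\tau$ has period $d$.

The actions of $a$ and of $b$ form the set $M\sqcup(L\setminus\mathbb Z_4)$. The actions of each observer form $L$, and each agent in $O$ has one action. The label of $p\in M$ is its residue modulo $4$. Every other action of a member of $B$ is its own label.

Each profile has one outcome, whose label vector lists the labels of the actions played. If this vector has the form $\ell^{r,t}$, then $a$ and $b$ play some $p,q\in M$. In that case the value is $\tau(p/2,q/2)$ if $p$ and $q$ are even, and $\mathsf{link}$ if $p-q=\pm1$. In all other cases the value is $\mathsf{blank}$.

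This is a local $\mathtt{SID}$-game, finite in the periodic case. We check that its $\kappa$-powers are admissible. By seriality, $N_\emptyset\ne\emptyset$.

*Conditions (A1) and (A2).* Both requirements on $X$ are preserved by unions, so it suffices to check them for actual powers. For (A1), every member of $B$ has an action with each label. For (A2), $b$ can answer $p$ with $p+1$, and $a$ can answer $q$ with $q+1$, while the observers play the resulting pair of labels.

*Condition (A3).* Given a lottery of $\mathtt{AG}$, fix the values of all global sources, and call the resulting lottery a **piece**. There are at most $k$ pieces. Changing the value of one non-global source leaves the action of some member of $B$ unchanged, so the old and new outcomes are equal or adjacent. Any two tuples of source values in a piece are joined by finitely many such changes. Hence each piece has a connected set of outcomes, and (A3) follows.

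*Condition (A4).* Suppose that a lottery yields $P\cup\Pi$ for a bad square $P$. This set has exactly $k$ components, namely $P$ and the singletons $\{z_j\}$. It is also the union of the connected outcome sets of at most $k$ pieces. So some piece has outcome set exactly $P$. We work inside this piece.

Let $\mathcal E_a$ consist of the non-global sources that include $B\setminus\{b\}$, and $\mathcal E_b$ of the non-global sources that include $B\setminus\{a\}$. These families are disjoint. Agent $b$ sees no source in $\mathcal E_a$, and $a$ sees none in $\mathcal E_b$.

The $a$-label of the outcome depends only on the sources in $\mathcal E_a$. Indeed, changing a non-global source outside $\mathcal E_a$ leaves the action of some $i\in B\setminus\{b\}$ unchanged, and within $P$ the $i$-label determines the $a$-label. Likewise, the $b$-label depends only on the sources in $\mathcal E_b$. (Such rigidity arguments are familiar from causal networks [10, 17].)

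Choose two assignments to $\mathcal E_a$ that give the two $a$-labels of $P$, and two assignments to $\mathcal E_b$ that give its two $b$-labels. Fix all remaining sources. In the four resulting profiles, the *action* of $a$ depends only on the first choice, and that of $b$ only on the second. So $P$ is produced by the four combinations of two actions $p,p'$ of $a$ with two actions $q,q'$ of $b$.

Suppose that $P$ has the first form, and that $p,p',q,q'$ have labels $r,r+2,r+1,t$, respectively. The two link states, together with these residues, give $q=p+1$ and $p'=q+1$. Therefore
$$(u,v)=\big(\tau(p/2,q'/2),\ \tau(p/2+1,q'/2)\big)\in H,$$
a contradiction. The second form is symmetric. This proves (a).

**Step 4: recovering labels in an arbitrary game.** Let an admissible structure $N$ $\kappa$-represent a local $\mathtt{ID}$-game. Since $N_\emptyset\ne\emptyset$, we may assume that every profile has exactly one outcome.

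Fix a joint action of $O$. For $\sigma\in\mathtt{JA}_B$, let $f(\sigma)$ be the outcome of $\sigma$ combined with this joint action. For each action $x$ of an agent $i\in B$, the set
$$X_{i,x}=\{f(\sigma)\mid\sigma_i=x\}$$
is an actual power of $O\cup\{i\}$, and so belongs to $N_{O\cup\{i\}}$. We establish three claims.

*Claim 1. If $S\subseteq\mathtt{JA}_B$ is the support of a lottery that uses no global source, and $\sigma^1,\dots,\sigma^{k-1}\in\mathtt{JA}_B$, then $f[S]\cup\{f(\sigma^1),\dots,f(\sigma^{k-1})\}\in N_{\mathtt{AG}}$.*

Together, the global sources give a signal in $\{1,\dots,k\}$ seen by all of $B$. On signal $j<k$, the members of $B$ play $\sigma^j$. On signal $k$, they run the given lottery. The members of $O$ always play their fixed actions.

*Claim 2. Every label vector $\ell$ occurs in the range of $f$.*

Take any action $x$ of $a$. By (A1), $X_{a,x}$ contains a state with $b$-label $\ell(b)$. This state lies in some $X_{b,y}$, and (A1) shows that $\ell$ occurs in $X_{b,y}$.

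*Claim 3. All states in $X_{i,x}$ have the same $i$-label.*

Suppose that two $i$-labels $l\ne l'$ occur. By (A1), there are $\sigma,\sigma'$ with $\sigma_i=\sigma'_i=x$ whose outcomes have the constant label vectors $l$ and $l'$. The set $\{\sigma,\sigma'\}$ is the support of a lottery that uses only $E_i$.

Since $|L|\ge k+1$, Claim 2 provides $k-1$ outcomes with further, pairwise distinct, constant label vectors. Claim 1 now gives a member of $N_{\mathtt{AG}}$ that consists of $k+1$ pairwise nonadjacent states. This contradicts (A3).

Thus every action of a member of $B$ has a well-defined label. By Claim 2, each member has actions with all labels, and $\Pi$ is included in the range of $f$.

**Step 5: from the game to a tiling.** For each observer, fix one action with each label. Let $x$ and $y$ be actions of $a$ and $b$ with labels $r,t\in\mathbb Z_4$. When the observers play their fixed actions labelled $(r,t)$, the outcome has the form $\langle r,t,v\rangle$. Write $\mathrm{val}(x,y)=v$.

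By (A2), for each such $x$ some joint action of $B$ extending $x$ has outcome $\langle r,r+1,\mathsf{link}\rangle$. Fix one, and let $x^+$ be the action of $b$ in it. Likewise, for each such $y$ fix a joint action extending $y$ with outcome $\langle t+1,t,\mathsf{link}\rangle$, and let $y^+$ be the action of $a$ in it. Each application of $(\cdot)^+$ raises the label by one.

Choose actions $x_0$ of $a$ and $y_0$ of $b$ with label $0$. For $p,q\in\mathbb N$, put
$$x_{p+1}=(x_p^+)^+,\qquad y_{q+1}=(y_q^+)^+,\qquad \tau(p,q)=\mathrm{val}(x_p,y_q).$$

Suppose that $(\tau(p,q),\tau(p+1,q))\notin H$, and consider the four pairs in
$$\{x_p,x_{p+1}\}\times\{x_p^+,y_q\}.$$
Complete the two pairs containing $x_p^+$ by the observers' actions used to define $(\cdot)^+$. Complete the other two by those used to define $\mathrm{val}$. The four outcomes form a bad square $P$ of the first form.

These four joint actions are the support of a lottery that uses no global source. The source $E_b$ selects the action of $a$, and $E_a$ selects the action of $b$. The observers see both sources and play the corresponding completion. By Claim 1, $P\cup\Pi\in N_{\mathtt{AG}}$, contradicting (A4).

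So all horizontal constraints hold, and in particular $\tau$ takes its values in $T$. The same argument for $\{y_q^+,x_p\}\times\{y_q,y_{q+1}\}$ gives the vertical constraints. Hence $\tau$ tiles $\mathbb N^2$, and a tiling of $\mathbb Z^2$ exists.

If the game is finite, the sequences $(x_p)$ and $(y_q)$ arise by iterating maps on finite sets, so both are eventually periodic. Then $\tau$ is periodic on a translated quadrant, and its restriction to that quadrant extends to a periodic tiling. This proves (b). ∎

**Remark.** In the undecidable cases, no computable function of the number of states bounds the number of actions needed for the frames in $\mathrm{FinRep}$, since such a bound would decide $\mathrm{FinRep}$. The bound of Section 4.1 does not carry over because it merges all of $A_i$ into a single action, which destroys determinism.

## 5 The logic of randomized actual powers

We now interpret the language of SFCL [11] by $\kappa$-powers. Formulas are built from atoms by Boolean connectives and operators $[C](\varphi;\psi_1,\dots,\psi_r)$. In a game frame with a valuation, such a formula holds at a state if $C$ has a $\kappa$-power $X$ there such that $\varphi$ holds throughout $X$ and each $\psi_j$ holds somewhere in $X$.

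**Theorem 5.1 (Dichotomy for satisfiability).** *Fix a finite set of at least two agents, a scheme $\kappa$ and $\mathtt X\in\mathrm{ES}$. If $\mathtt X\in\{\mathtt{ID},\mathtt{SID}\}$ and $\kappa(\mathtt{AG})<\infty$, satisfiability over game $\mathtt X$-frames under this semantics is undecidable, already at modal depth one. In all other cases it is decidable.*

*Proof.* Given a local $\mathtt X$-game and a map $h$ on its outcomes, replace each $\mathsf{out}(\sigma)$ with its image under $h$. The resulting **image game** is a local $\mathtt X$-game, and its $\kappa$-powers are the images of the original ones.

**The undecidable cases.** Let $N$ be a local structure over a finite set $W$. We may assume liveness, since otherwise $N$ represents no game. Take an atom $p_w$ for each $w\in W$, and let $\chi_w$ say that $p_w$ is the only true one among these atoms. For nonempty $X\subseteq W$, put
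$$\delta_{C,X}=[C]\Big(\bigvee_{w\in X}\chi_w;\ (\chi_w)_{w\in X}\Big).$$
Let $\varphi_N$ be the conjunction of $\neg[\emptyset](\top;\neg\bigvee_w\chi_w)$, all $\delta_{C,X}$ with $X\in N_C$, and all $\neg\delta_{C,X}$ with $\emptyset\ne X\notin N_C$.

If $\varphi_N$ holds at a state, send each of its successors to the unique $w$ for which $\chi_w$ holds there. Then $N$ $\kappa$-represents the image game. Conversely, if $N$ $\kappa$-represents a local $\mathtt X$-game, place that game at every state of $W$ and make $p_w$ true at $w$ only. This gives a model of $\varphi_N$. So a decision procedure for satisfiability would decide $\mathrm{Rep}(\kappa,\mathtt X)$, state by state.

**The decidable cases.** Fix the finitely many atoms of the input formula. The $0$-type of a state is its valuation. Its $(d+1)$-type consists of its valuation and the local structure obtained from its $\kappa$-powers by replacing states with their $d$-types. By induction, the $d$-type effectively determines the truth of all formulas of depth at most $d$. It remains to compute the finite set $\Theta_d$ of $d$-types realized in models on game $\mathtt X$-frames.

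The set $\Theta_0$ contains all valuations. We claim that $\Theta_{d+1}$ consists of the pairs $(v,N)$ where $v$ is a valuation and $N$ $\kappa$-represents a local $\mathtt X$-game over $\Theta_d$. Image games show that every realized type has this form.

Conversely, take a disjoint union of models realizing the types in $\Theta_d$, and select one state of each type. Add a new state with valuation $v$, and give it the local game for $N$ with the selected states as outcomes. Its $(d+1)$-type is $(v,N)$. Theorem 4.1(1) therefore computes $\Theta_{d+1}$ from $\Theta_d$. ∎

## 6 Concluding remarks

For two agents with pure actions, one construction represents actual powers in all eight classes of general concurrent game frames [5]. Under randomization, an unbounded common source preserves this uniformity and extends it to any finite number of agents beyond two. With a bounded common source, representability of finite frames becomes undecidable exactly when independence and determinism are both assumed.

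In the six decidable classes with a bounded common source, we have obtained algorithms and finite representations, but neither explicit conditions on neighborhoods nor tight complexity bounds. It would also be of interest to turn the conditions of Definition 3.3 into a complete axiomatization of SFCL for correlated actions.
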